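# Fractional gradient fitting with higher order ℓ₁ regularization: worst-case errors in 1d

Claude

*Autonomous unpublished manuscript*

**Abstract**

Didas, Setzer and Steidl added a gradient fitting term to $m$-th order $\ell_1$ regularization in order to keep edges sharp. We ask how much error this saves and whether the first derivative is the right one to fit. We work in 1d with Gaussian white noise and replace their fitting matrix by its power $\theta\in[0,m]$. For optimally chosen parameters, we study the worst-case mean squared error over discrete splines of order $m$ with $N$ samples and $k$ arbitrary knots, where $m+1\le k\le N/3$. We determine this error up to constants for all but two values of $\theta$, and up to logarithms for these two. For $m=2$ and $n=N/k$, gradient fitting lowers the error per knot from order $n^{3/4}$ to order $(n\log n)^{3/7}$. For exactly one exponent, $\theta=(2m-1)/4$, the error per knot is polylogarithmic. With this exponent and known noise level, one choice of parameters comes within a factor $O(\log^3N)$ of the free-knot spline oracle for every signal.

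**Short title:** Fractional gradient fitting

**AMS Subject Classification:** 62G08, 65K10, 65T50, 41A15

**Key words:** higher order $\ell_1$ regularization, gradient fitting, trend filtering, discrete splines, contact problem, oracle inequality.

## 1 Introduction

Penalizing the $\ell_1$ norm of higher order differences produces splines instead of staircases, but it smears jumps. Didas, Setzer and Steidl [1] counteract this by fitting the gradient of the data as well. Let $D_m$ be the forward difference matrix of order $m$. In 1d, their fitting term is the quadratic form of $A(\alpha)=I_N+\alpha D_1^TD_1$. They describe the minimizer as a discrete spline and report an improved signal-to-noise ratio for a test image.

How large is this improvement in general, and would another derivative do better? To answer both questions we study the minimizer $u$ of

$$\tfrac12(f-u)^TA(\alpha)^\theta(f-u)+\beta\|D_mu\|_1,\qquad 0\le\theta\le m. \tag{1}$$

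For $\theta=0$ this is higher order TV regularization [10], also called trend filtering [11]. For $\theta=1$ it is the model of [1]. All powers of $A(\alpha)$ are diagonalized by the same cosine transform, and the dual approach of [1, Subsection 2.2] applies to each of them.

Let $f=g+\sigma\eta$, where $\eta\in\mathbb R^N$ is standard Gaussian. Let $\mathcal S_k:=\{g\in\mathbb R^N:\|D_mg\|_0\le k\}$ be the set of discrete splines with at most $k$ knots, where $\|\cdot\|_0$ counts nonzero entries. Amplitudes and knot distances are unrestricted. A jump uses at most $m$ adjacent knots, so $\mathcal S_k$ contains piecewise polynomials with edges. We set

$$R(\alpha,\beta):=\sup_{g\in\mathcal S_k}\mathbb E\|u-g\|_2^2,\qquad R_\theta:=\inf_{\alpha\ge0,\ \beta>0}R(\alpha,\beta).$$

The parameters may thus depend on $N,k,\sigma$, but not on the data. Constants in $\lesssim$ and $\asymp$ depend only on $m$ and $\theta$.

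Assume $m+1\le k\le N/3$ and put $n:=N/k$, $\mu:=m-\frac12$ and

$$\begin{aligned}&\kappa:=0,&&\gamma:=2\mu-4\theta&&\text{if }\theta\le\mu/2,\\&\kappa:=\max\{\tfrac{\mu}{2\theta},\tfrac12\},&&\gamma:=2\mu(1-\kappa)&&\text{if }\theta>\mu/2.\end{aligned}$$

We prove that

$$R_\theta\asymp\sigma^2k\,\big(n^\gamma\log^\kappa n\big)^{1/(1+\gamma)}\qquad\text{for }\theta\notin\{\mu/2,\ \mu\}. \tag{2}$$

For $\theta=\mu$ the upper bound in (2) still holds, and our lower bound is smaller by a factor $\log^2n$. The exponent $\gamma$ vanishes only at $\theta=\mu/2=(2m-1)/4$. There we obtain

$$\sigma^2k\log^2n\lesssim R_{\mu/2}\lesssim\sigma^2k\log^\nu n,\qquad\nu:=\begin{cases}2,&m=1,\\3,&m\ge2.\end{cases} \tag{3}$$

For $m\ge2$ we do not close the gap of one logarithm.

| | $\theta=0$ | $\theta=1$ | $\theta=(2m-1)/4$ |
|---|---|---|---|
| $m=1$ | $n^{1/2}$ | $(n\log n)^{1/3}$ | $\log^2n$ |
| $m=2$ | $n^{3/4}$ | $(n\log n)^{3/7}$ | between $\log^2n$ and $\log^3n$ |
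| $m\ge3$ | $n^{1-1/(2m)}$ | $n^{1-1/(2m-4)}$ | between $\log^2n$ and $\log^3n$ |

Table 1: Order of $R_\theta/(\sigma^2k)$.

As Table 1 shows, gradient fitting always gains a power of $n$ and always leaves one. For the critical exponent we also prove an oracle inequality for arbitrary signals, with parameters depending only on $m$, $N$ and $\sigma$.

The closest earlier results concern $\theta=0$. Guntuboyina, Lieu, Chatterjee and Sen [5] and Ortelli and van de Geer [7] obtain nearly parametric errors when knots of opposite sign are far apart. For $m\ge2$ this condition excludes jumps. Without it, Fan and Guan [4] prove $R_0\gtrsim\sigma^2\sqrt{kN}/\log^5N$ for $m=1$. By (3), the separation condition can be removed for every $m$ by changing only the quadratic term.

Bounds without separation, and with fewer logarithms, are known for methods of a different kind, such as wavelet shrinkage [2] and $\ell_0$ penalties [4]. Other quadratic terms have been combined with TV for texture separation [8] and for locating jumps [9]. We are not aware of earlier error rates for (1) on $\mathcal S_k$ with $\theta>0$.

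The main difficulty is that convexity controls $u$ in the fitting norm, whereas the error is measured in $\ell_2$. We therefore treat the contact problem of [1] as an obstacle problem and use a Caccioppoli estimate, a standard tool of elliptic regularity theory.

Section 2 contains the setting and this deterministic estimate. Upper bounds follow in Section 3 and lower bounds in Section 4. Three auxiliary lemmas are proved in the Appendix. We do not treat the 2d model.

## 2 Fractional fitting terms in 1d

### 2.1 Discrete setting

Let $N>m$. By scaling $f$ and $\beta$ we may take $\sigma=1$ in all proofs. We write $\|\cdot\|$ for the $\ell_2$ norm and $\|x\|_B^2:=\langle x,Bx\rangle$. Products of vectors are componentwise.

We identify $x=(x_j)_{j=0}^{N-1}$ with its even extension $x_{-1-j}=x_j$ to $\mathbb T:=\mathbb Z/2N\mathbb Z$. This doubles squared norms. A *multiplier* with $2\pi$-periodic symbol $p$ multiplies $(e^{\mathrm i\omega j})_j$ by $p(\omega)$, where $\omega\in\frac\pi N\mathbb Z$. Equivalently, it convolves periodic sequences over $\mathbb Z$ with its *kernel*, the Fourier coefficients of $p$. We take $|\omega|\le\pi$ throughout.

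Put $\lambda(\omega):=2|\sin\frac\omega2|$ and $h:=\max\{1,\sqrt\alpha\}$. Let $D$ and $A$ be the multipliers with symbols $(e^{\mathrm i\omega}-1)^m$ and

$$a(\omega):=(1+\alpha\lambda^2)^\theta\asymp\max\{1,h|\omega|\}^{2\theta}.$$

By [1, (21)], $A$ acts on even vectors as $A(\alpha)^\theta$. Further, let

$$T:=A^{-1}D^T,\qquad Q:=DT.$$

The symbol of $Q$ is $q:=\lambda^{2m}/a$, which increases with $|\omega|$ because $\theta\le m$. The symbol of $T^TT$ is $q/a$.

**Dyadic decomposition.** The scales $r,w,\ell$ always belong to $\{1,2,4,\dots\}$. Fix an even $\phi\in C^\infty(\mathbb R)$, nonincreasing on $[0,\infty)$, with $\phi=1$ on $[-\pi,\pi]$ and $\phi=0$ outside $(-4,4)$. Let $\Phi_r$ have the symbol $\phi(r\omega)$, so that $\Phi_1=I$. The symbol of $P_r:=\Phi_r-\Phi_{2r}$ is supported in $\frac\pi{2r}\le|\omega|\le\frac4r$. Hence $S_r:=T^{-1}P_r$ is a well-defined multiplier, and

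$$I=\Phi_w+TH_w,\qquad H_w:=\sum_{r<w}S_r. \tag{4}$$

We say that a multiplier has *size $M$ at scale $r$* if its symbol vanishes for $|\omega|\ge4/r$ and has $i$-th derivative $\lesssim Mr^i$ for $0\le i\le2m+2$. By partial integration, its kernel at $d\in\mathbb Z$ is then

$$\lesssim Mr^{-1}(1+|d|/r)^{-2m-2}. \tag{5}$$

In particular, its norm on $\ell_2$ and on $\ell_\infty$ is $\lesssim M$. Set

$$s_r:=r^\mu\max\{1,h/r\}^{2\theta},\qquad v_w^2:=\sum_{r<w}s_r^2,\qquad q_r:=q(1/r).$$

We have $|a^{(i)}(\omega)|\lesssim a(\omega)|\omega|^{-i}$ uniformly in $\alpha$. Therefore $\Phi_r$, $S_r$, $AP_r$ and $QP_r$ have the sizes $1$, $r^{1/2}s_r$, $r^{-\mu}s_r$ and $q_r$ at scale $r$.

For a multiplier $P$ with symbol $p$, let $[P]^2:=\frac1{2N}\sum_\omega|p(\omega)|^2$. The extended noise satisfies $\operatorname{Var}\langle x,\eta\rangle\le2\|x\|^2$ for $x\in\mathbb R^{\mathbb T}$. Thus

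$$\operatorname{Var}(P\eta)_j\le2[P]^2,\qquad[S_r]\lesssim s_r,\qquad[H_w]\lesssim v_w. \tag{6}$$

So $s_r$ measures the noise at scale $r$ in the dual variable. The exponent $\theta=\mu/2$ makes it equal at all scales $r\le h$.

### 2.2 Contact problem and regularity of the dual solution

Let $\Gamma:=\{-m,\dots,-1\}\cup\{N-m,\dots,N-1\}$ index the differences which cross a reflection point. The functional $\frac12\|f-u\|_A^2+\beta\sum_{j\notin\Gamma}|(Du)_j|$ on $\mathbb R^{\mathbb T}$ is strictly convex and invariant under reflection. On even vectors it equals twice (1), so both have the same minimizer. Hence there is a unique $V\in\mathbb R^{\mathbb T}$ with

$$f-u=TV,\quad\|V\|_\infty\le\beta,\quad V|_\Gamma=0,\quad V_j(Du)_j=\beta|(Du)_j|\ \ (j\notin\Gamma). \tag{7}$$

This is the contact problem of [1]: $V$ stays in a tube and touches its boundary at the knots of $u$.

In the rest of this section and in Section 3 we assume $\alpha=h^2\ge1$. We put

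$$b:=\begin{cases}h^{-4\theta},&\theta<\mu/2,\\h^{-2\mu}(\log2h)^{\nu-2},&\theta=\mu/2,\\h^{-4\theta\kappa},&\theta>\mu/2.\end{cases}$$

**Theorem 2.1** *Let $\emptyset\ne\Xi\subset\mathbb T$. Let $W,c\in\mathbb R^{\mathbb T}$ satisfy $\|W\|_\infty\le1$, $c\ge0$ and $W_j(QW)_j\le c_j$ for all $j\notin\Xi$. Then*

$$\|TW\|^2\lesssim\|c\|_1+b\,\#\Xi .$$

**Proof.** i) We have

$$\|W\|_Q^2\le\|c\|_1+\langle1_\Xi W,QW\rangle\le\|c\|_1+(q(\pi)\#\Xi)^{1/2}\|W\|_Q,$$

and therefore

$$\|TW\|^2\le\|W\|_Q^2\lesssim\|c\|_1+h^{-2\theta}\#\Xi. \tag{8}$$

This settles $\theta=0$ and $\theta\ge\mu$. From now on let $0<\theta<\mu$.

ii) Regard $\Xi$ as a periodic subset of $\mathbb R$, and let $\operatorname{dist}$ be the distance to it. By mollification we find $2N$-periodic functions $\chi_r:\mathbb R\to[0,1]$ with $\chi_r=0$ where $\operatorname{dist}\le r$, with $\chi_r=1$ where $\operatorname{dist}\ge2r$, and with $|\chi_r^{(i)}|\lesssim r^{-i}$ for $i\le m+2$. We claim that

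$$\|\chi_rW\|_Q^2\lesssim B_r:=\|c\|_1+rq_r\#\Xi. \tag{9}$$

For $r\le2$ this follows from (8), since $\|(1-\chi_r)W\|^2\lesssim\#\Xi$.

Let $r\ge4$ and $\chi:=\chi_r$, and denote the kernel of $Q$ by $Q(d)$. For every $x$,

$$\mathcal C(x):=\|\chi x\|_Q^2-\langle\chi^2x,Qx\rangle=-\frac12\sum_{j\in\mathbb T}\sum_{d\in\mathbb Z}Q(d)\big(\chi(j)-\chi(j+d)\big)^2x_jx_{j+d}.$$

The hypothesis gives $\|\chi W\|_Q^2\le\|c\|_1+\mathcal C(W)$.

Take $x:=(\chi_{r/4}-\chi_{4r})W$. Then $\|x\|_\infty\le1$, $\|x\|^2\lesssim r\#\Xi$, and $x=W$ where $r/2\le\operatorname{dist}\le4r$. A pair $(j,j+d)$ can contribute differently to $\mathcal C(W)$ and $\mathcal C(x)$ only if $|d|\ge r/2$ and one of its points has $\operatorname{dist}<2r$. We have $q_{r'}\lesssim(r/r')^{2m}q_r$ for $r'\le r$ and $q_{r'}\lesssim(r/r')q_r$ for $r'\ge r$. So (5), applied to each $QP_{r'}$, yields

$$\sum_{|d|\ge r/2}|Q(d)|\lesssim\sum_{r'}q_{r'}\min\{1,(r'/r)^{2m+1}\}\lesssim q_r.$$

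Consequently $|\mathcal C(W)-\mathcal C(x)|\lesssim rq_r\#\Xi$. By Lemma A.1, $|\mathcal C(x)|\le\varepsilon\|x\|_Q^2+C_\varepsilon q_r\|x\|^2$ for every $\varepsilon>0$.

Put $y_r:=\|\chi_rW\|_Q^2/B_r$. Since $B_{r/4}\asymp B_r\asymp B_{4r}$, a small $\varepsilon$ gives

$$y_r\le\tfrac14(y_{r/4}+y_{4r})+C\qquad(r\ge4).$$

We have $y_r=0$ for $r\ge N$, so taking the maximum over $r$ proves (9).

iii) Split the frequencies into the bands $\frac\pi{2r}<|\omega|\le\frac\pi r$ with $r\le h$, extending the last band down to $\omega=0$. On the band with index $r$ we have $q\lesssim q_r$ and $a\asymp(h/r)^{2\theta}$. Write $W=\chi_rW+(1-\chi_r)W$. By (9) and $\|(1-\chi_r)W\|^2\lesssim r\#\Xi$, this band contributes $\lesssim(r/h)^{2\theta}B_r$ to $\|TW\|^2$. Since $q_r\asymp r^{-2m}(r/h)^{2\theta}$ for $r\le h$, we obtain

$$\|TW\|^2\lesssim\|c\|_1+\#\Xi\,h^{-4\theta}\sum_{r\le h}r^{4\theta-2\mu}.$$

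This is the assertion, except for one extra logarithm when $m=1$ and $\theta=1/4$. That case is Lemma A.2. □

**Corollary 2.2** *Let $k\ge0$ and $f=g+y+TZ$, where $g\in\mathcal S_k$, $y,Z\in\mathbb R^{\mathbb T}$ and $\|Z\|_\infty\le\beta$. Then*

$$\|u-g\|^2\lesssim\|y\|^2+\beta\|Dy\|_1+\beta^2b\,(k+1).$$

**Proof.** Put $W:=(V-Z)/(2\beta)$ and $\Xi:=\Gamma\cup\operatorname{supp}Dg$, so that $\#\Xi\le2m+2k$. By (7), $u-g=y-2\beta TW$. For $j\notin\Xi$, (7) also gives

$$0\le W_j(Du)_j=W_j(Dy)_j-2\beta W_j(QW)_j.$$

Now apply Theorem 2.1 with $c=|Dy|/(2\beta)$. □

## 3 Upper bounds for the error

### 3.1 Decomposition of the noise

To apply Corollary 2.2 we have to place most of the noise inside the tube. We do this by smooth clipping.

**Lemma 3.1** *Let $P$ be a real multiplier with $[P]\le s$ whose symbol vanishes for $|\omega|\ge4/r$, and let $\tau\ge s$. Then $P\eta=Z+X$ with $\|Z\|_\infty\le2\tau$ and*

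$$\mathbb E\|D^iX\|^2\lesssim N\tau^2r^{-2mi}e^{-\tau^2/(8s^2)},\qquad i=1,2.$$

**Proof.** Even vectors have no component at $\omega=\pi$. So $Y:=P\eta$ extends to a real trigonometric polynomial on $\mathbb R$ with frequencies $|\omega|\le4/r$. As in (6), $\operatorname{Var}Y^{(i)}(x)\le2s^2(4/r)^{2i}$ for all $x$.

Choose a smooth $F$ with $F=0$ on $[-1,1]$, $F(z)=z$ for $|z|\ge2$, and $|z-F(z)|\le2$. Put $X:=\tau F(Y/\tau)$ and $Z:=Y-X$. For $1\le j\le2m$, the derivative $X^{(j)}$ is a finite sum of terms

$$\tau F^{(l)}(Y/\tau)\prod_{i=1}^l\big(Y^{(j_i)}/\tau\big),\qquad l\ge1,\quad j_1+\dots+j_l=j.$$

These vanish unless $|Y|>\tau$, which has probability at most $2e^{-\tau^2/(4s^2)}$. The Cauchy–Schwarz inequality and Gaussian moment bounds give $\mathbb E|X^{(j)}(x)|^2\lesssim\tau^2r^{-2j}e^{-\tau^2/(8s^2)}$. Finally, a $j$-th difference is an average of the $j$-th derivative. □

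**Lemma 3.2** *Let $\ell\le N$ and $1\le h\le2\ell$. If $\theta>\mu/2$, assume also $h^{2\theta}\sqrt{\log2\ell}\le\ell^\mu$. Then $\eta=y+TZ$ with*

$$\mathbb E\|y\|^2\lesssim\frac N\ell,\qquad\mathbb E\|Dy\|_1\lesssim\frac N{\ell^{1+\mu}},\qquad\|Z\|_\infty\le\beta_0:=\begin{cases}C_0\ell^\mu,&\theta\ne\mu/2,\\C_0\ell^\mu\log2\ell,&\theta=\mu/2,\end{cases}$$

*where $C_0$ depends only on $m$ and $\theta$.*

**Proof.** Consider the norm $\|y\|_*:=(\mathbb E\|y\|^2+\ell^{2m}\mathbb E\|Dy\|^2)^{1/2}$. The first two assertions follow from $\|y\|_*^2\lesssim N/\ell$. By (4) we have $\eta=\Phi_\ell\eta+TH_\ell\eta$, and $\|\Phi_\ell\eta\|_*^2\lesssim N/\ell$. Note that $\|TX\|\le\|DX\|$ and $\|DTX\|\le\|D^2X\|$.

Let $\theta\ne\mu/2$. For $r<\ell$, split $S_r\eta=Z_r+X_r$ by Lemma 3.1 with $\tau_r:=Ks_r\sqrt{\log(\ell/r)}$, where $K$ is a large constant. From $s_r\le r^\mu+h^{2\theta}r^{\mu-2\theta}$ and the assumptions on $h$ we get $\sum_r\tau_r\lesssim\ell^\mu$. With a constant $c>0$ independent of $K$, and $K$ large enough,

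$$\|TX_r\|_*\lesssim\sqrt N\,\ell^{\mu+m}r^{-2m}(r/\ell)^{cK^2}\le\sqrt{N/\ell}\;\frac r\ell .$$

So we can take $Z:=\sum_rZ_r$ and $y:=\Phi_\ell\eta+\sum_rTX_r$.

For $\theta=\mu/2$ we have $v_\ell^2\lesssim\ell^{2\mu}\log2\ell$. Here we split $H_\ell\eta=Z+X$ in one step, with $r=1$ and $\tau=K\ell^\mu\log2\ell$. Then $\|TX\|_*\lesssim\sqrt N\tau\ell^m(2\ell)^{-cK^2}\lesssim\sqrt{N/\ell}$, and we take $y:=\Phi_\ell\eta+TX$. □

### 3.2 Splines with arbitrary knots

Put $L:=\log n$. Let $\ell$ be the largest power of two not exceeding $(nL^{-\kappa})^{1/(1+\gamma)}$. Then $1\le\ell\le n$, $\log2\ell\asymp L$, and

$$N/\ell\asymp k\ell^\gamma L^\kappa\asymp k(n^\gamma L^\kappa)^{1/(1+\gamma)}. \tag{10}$$

**Theorem 3.3** *Let $m+1\le k\le N/3$. Choose $h=\ell$ if $\theta\le\mu/2$, and $h^{2\theta}=\ell^\mu/\sqrt{\log2\ell}$ otherwise. Then*

$$R(h^2,\sigma\beta_0)\lesssim\sigma^2k\cdot\begin{cases}(n^\gamma L^\kappa)^{1/(1+\gamma)},&\theta\ne\mu/2,\\L^\nu,&\theta=\mu/2.\end{cases}$$

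**Proof.** In both cases $1\le h\le2\ell$. Corollary 2.2 and Lemma 3.2 give

$$R\lesssim\frac N\ell\big(1+\beta_0\ell^{-\mu}\big)+k\beta_0^2b.$$

For $\theta\ne\mu/2$ we have $\beta_0^2b\asymp\ell^\gamma L^\kappa$, and (10) applies. For $\theta=\mu/2$ we have $\ell\asymp n$, and the right-hand side is $\lesssim kL+kL^\nu$. □

For gradient fitting with $m\le2$, this choice has $\beta/\alpha\asymp\sigma\sqrt{\log n}$.

### 3.3 Arbitrary signals

For the critical exponent we need neither the value of $k$ nor an exact spline structure.

**Theorem 3.4** *Let $N>m$, $\theta=(2m-1)/4$, $\alpha=N^2$ and $\beta=K\sigma N^\mu\log N$, where $K=K(m)$ is a sufficiently large constant. Then for every $g\in\mathbb R^N$,*

$$\mathbb E\|u-g\|^2\lesssim(\log N)^\nu\min_{\tilde g\in\mathbb R^N}\Big\{\|g-\tilde g\|^2+\sigma^2\big(\|D_m\tilde g\|_0+1\big)\Big\}.$$

**Proof.** Fix $\tilde g$ and put $x:=g-\tilde g$. Partition $\{0,\dots,N-1\}$ from left to right, taking alternately a maximal (possibly empty) interval with $\sum x_j^2\le1$ and a single point. This produces $\lesssim1+\|x\|^2$ intervals. On each of them, let $g'$ be the least squares fit to $x$ by polynomials of degree less than $m$. Then $\|D_mg'\|_0\lesssim1+\|x\|^2$, and $z:=x-g'$ satisfies $\|z\|\le\|x\|$.

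The restriction $z_J$ of $z$ to one of the intervals, or to its mirror image, has norm at most $1$ and $m$ vanishing moments. Summing $m$ times gives $z_J=D^TY_J$, where $Y_J$ is supported in $J$ and $\|Y_J\|_\infty\le(\#J)^\mu$.

We claim that $\|S_rz\|_\infty\lesssim s_r$. The intervals with $\#J\le r$ contribute $AP_r\sum_JY_J$, which is $\lesssim r^{-\mu}s_r\cdot r^\mu$ because the supports are disjoint. Any $r$ consecutive points meet at most two of the longer intervals. The corresponding part of $z$ thus has $\ell_1$ norm at most $2\sqrt r$ on these points. By (5) it also contributes $\lesssim s_r$.

Since $z$ has mean zero, $z=TZ'$ with $Z':=\sum_{r<2N}S_rz$. Here $s_r\asymp N^\mu$, so $\|Z'\|_\infty\lesssim N^\mu\log N$. Lemma 3.2 with $N/2<\ell\le N$ now gives

$$f=(\tilde g+g')+y+T(Z+Z'),\qquad\|Z+Z'\|_\infty\le\beta,$$

if $K$ is large. Apply Corollary 2.2 to the spline $\tilde g+g'$. The assertion follows from $\beta^2b\asymp(\log N)^\nu$ and $\|g-\tilde g-g'\|\le\|x\|$. □

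**Corollary 3.5** *Take the parameters of Theorem 3.4. Let $1\le j\le m$ and $g=g_1+g_2$ with $N^{j-1}\|D_jg_1\|_1\le\sigma$ and $g_2\in\mathcal S_k$. Then*

$$\mathbb E\|u-g\|^2\lesssim\sigma^2(\log N)^\nu\big(N^{1/(2j+1)}+k\big).$$

**Proof.** Let $p:=\lceil N^{1/(2j+1)}\rceil$. A greedy partition gives $\lesssim p$ intervals of length $\lesssim N/p$, inside each of which the $j$-th differences of $g_1$ have $\ell_1$ norm at most $\|D_jg_1\|_1/p$. On each interval, the discrete Taylor polynomial of degree $j-1$ approximates $g_1$ with error $\lesssim\sigma p^{-j}$. Take for $\tilde g$ the sum of this piecewise polynomial and $g_2$. □

The term $N^{1/(2j+1)}$ is the minimax order under such a variation bound [3]. One choice of parameters thus reaches it up to logarithms for all $j\le m$, also in the presence of a bounded number of jumps of any height.

## 4 Lower bounds for the error

Let $m+1\le k\le N/3$. Fix arbitrary $\alpha\ge0$ and $\beta>0$, and write $R:=R(\alpha,\beta)$ and $k':=\lfloor k/(m+1)\rfloor\asymp k$. Let $u^0,V^0$ solve (7) for pure noise $f=\eta$. Then $\mathbb E\|u^0\|^2\lesssim R$, and (4) gives

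$$V^0=\Phi_wV^0+H_w\eta-H_wu^0. \tag{11}$$

### 4.1 Remaining noise and loss of contrast

A small $\beta$ leaves noise in the solution.

**Lemma 4.1** *For $2\le w\le N/2$ we have $R\gtrsim\frac Nw\exp(-C\beta^2/v_w^2)$.*

**Proof.** Put $Y:=H_w\eta$. For each $r<w$, the symbol of $H_w$ has modulus $\asymp r^{1/2}s_r$ on $[2/r,\pi/r)$, and this interval contains $\gtrsim N/r$ frequencies. Expanding $\eta$ in the cosine basis gives $\mathbb E\|Y\|^2\gtrsim Nv_w^2$. By (6), $\operatorname{Var}Y_j\asymp v_w^2$ must then hold for $\gtrsim N$ indices $j$.

Since $\|V^0-\Phi_wV^0\|_\infty\le C'\beta$, (11) implies

$$\mathbb E\|H_wu^0\|^2\ge\sum_j\mathbb E\big(|Y_j|-C'\beta\big)_+^2\gtrsim Nv_w^2\exp(-C\beta^2/v_w^2).$$

On the other hand, $\|H_wu^0\|^2\lesssim wv_w^2\|u^0\|^2$. □

A large $\beta$ lowers spikes.

**Lemma 4.2** *We have $R\gtrsim k\beta^2/s_1^2$.*

**Proof.** Let $g$ consist of unit spikes at $(m+1)i-1$, $i=1,\dots,k'$. Then $g\in\mathcal S_k$ and $Dg=0$ on $\Gamma$. Consider $f=tg+\eta$. Since $TV$ is bounded, for fixed $\eta$ and large $t$ the vector $Du$ has the sign of $Dg$ on $\operatorname{supp}Dg$. By (7) and dominated convergence,

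$$\langle Ag,tg-\mathbb Eu\rangle=\mathbb E\langle Dg,V\rangle\to\beta\|Dg\|_1\gtrsim\beta k\qquad(t\to\infty).$$

The left-hand side is $\lesssim\|Ag\|\sqrt R\lesssim s_1\sqrt{kR}$. □

For $\theta>\mu/2$ we need wider test signals. Let $\rho>2m$ be an integer. A *window* is an interval $J\subset\{0,\dots,N-m-1\}$ of $(m+2)\rho$ points. We write $\operatorname{osc}_Jx:=\max_Jx-\min_Jx$ and call $J$ *$\delta$-flat* if

$$\mathbb P\big(\operatorname{osc}_JV^0\le(2-\delta)\beta\big)\ge\tfrac12.$$

**Lemma 4.3** *Let $\delta>0$. If there are $k'$ disjoint $\delta$-flat windows, then*

$$R\gtrsim\frac{\delta^2k\beta^2\rho^{2\mu}}{\mathcal E^2},\qquad\mathcal E:=\rho^{2\mu}+h^{2\theta}\int_{1/\rho}^\pi\omega^{2\theta-2m}\,d\omega.$$

**Proof.** In each of these windows, with first point $j_0$, place the discrete B-spline $g_J$ defined by

$$D_mg_J=\sum_{i=0}^m(-1)^i\binom mi e_{j_0+(i+1)\rho}.$$

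Here $e_j$ is the $j$-th unit vector. Up to a shift, $g_J$ is the $m$-fold convolution of a box of length $\rho$. Its Fourier transform is $\lesssim\min\{\rho,1/|\omega|\}^m$, so $\|g_J\|_A^2\lesssim\mathcal E$. Averaging over signs, we find signs such that $g:=t\sum_J\pm g_J\in\mathcal S_k$ satisfies $\|g\|_A^2\lesssim t^2k'\mathcal E$ for $t>0$.

Let $u,V$ belong to $f=g+\eta$ and put $z:=u-u^0$. Then $T(V-V^0)=g-z$. By (7), $\langle V^0-V,Du^0\rangle\ge0$, so

$$\sum_j(V_j-V_j^0)(Du)_j\le\langle V-V^0,Dz\rangle=\langle A(g-z),z\rangle\le\tfrac14\|g\|_A^2. \tag{12}$$

Every term on the left is nonnegative.

Suppose $\operatorname{osc}_JV^0\le(2-\delta)\beta$. Then $\epsilon V^0\le(1-\delta/2)\beta$ on $J$ for one of the signs $\epsilon=\pm1$. Hence $J$ contributes at least $\frac{\delta\beta}2\sum_{j\in J}(\epsilon(Du)_j)_+$ to (12). Choose a knot in $J$ at which $\epsilon Dg\ge t$. Let $0\le\varphi\le1$ be a smooth bump of radius $\rho/2$, centered at this knot and equal to $1$ there. Then $D^T\varphi$ is supported in $J$ and $\|D^T\varphi\|\lesssim\rho^{-\mu}$. Consequently

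$$\sum_{j\in J}(\epsilon(Du)_j)_+\ge\epsilon\langle\varphi,Du\rangle\ge t-C\rho^{-\mu}\|1_J(u-g)\|.$$

Summing over the windows and taking expectations, we arrive at

$$\tfrac12k't-C\rho^{-\mu}\sqrt{k'R}\lesssim\frac{t^2k'\mathcal E}{\delta\beta}.$$

Choose $t$ as a small constant multiple of $\delta\beta/\mathcal E$. Then $R\gtrsim k't^2\rho^{2\mu}$. □

### 4.2 Optimality of the rates

It remains to find flat windows. We take $L$ and $\ell$ as in Subsection 3.2.

**Lemma 4.4** *Let $\theta>\mu/2$ and $\rho:=\lceil(\ell^\mu L^{-1/2})^{\kappa/\mu}\rceil$. There are constants $\varepsilon,\delta,n_0>0$, depending only on $m$ and $\theta$, with the following property. If $n\ge n_0$ and $R\le\varepsilon N/\ell$, then*

$$\ell^\mu+h^{2\theta}\sqrt L\lesssim\beta, \tag{13}$$

*and there are $k'$ disjoint $\delta$-flat windows.*

**Proof.** For small $\varepsilon$, (13) follows from Lemma 4.1 with $w=\ell$ and with $w=2$.

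Since $\kappa<1$, there is $c_0\in(0,1)$ with $L\rho/\ell\le n^{-2c_0}$ for large $n$. Put $\delta:=c_0/126$. Choose $M\asymp N/\rho$ disjoint windows and a scale $w\asymp\rho L$, and set $Y:=H_w\eta$. All following estimates are for large $n$.

We first compare $V^0$ with $Y$. The first difference of $\Phi_w$ has size $1/w$ at scale $w$, so $\operatorname{osc}_J\Phi_wV^0\lesssim\beta/L$. By (5) and the Cauchy–Schwarz inequality,

$$|(S_rx)_j|^2\lesssim s_r^2\sum_d(1+|d|/r)^{-2}x_{j+d}^2.$$

Hence $\sum_J\max_J|S_rx|^2\lesssim s_r^2(1+r/\rho)\|x\|^2$. By (13), $\sum_{r<w}s_r\lesssim w^\mu+h^{2\theta}\lesssim\beta$, and the triangle inequality gives

$$\mathbb E\sum_J\max_J|H_wu^0|^2\lesssim L\beta^2R\lesssim\beta^2Mn^{-2c_0}.$$

From (11) and Markov's inequality we conclude that

$$\sum_J\mathbb P\big(|\operatorname{osc}_JV^0-\operatorname{osc}_JY|>\delta\beta\big)\le Mn^{-c_0}. \tag{14}$$

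Since $\operatorname{osc}_JV^0\le2\beta$ always holds, this implies $\sum_J\mathbb P(\operatorname{osc}_JY>(2+\delta)\beta)\le Mn^{-c_0}$.

Next we lower this threshold below $2\beta$. The oscillation of $Y$ on $J$ is the maximum of the at most $n^2$ differences $Y_i-Y_j$ with $i,j\in J$. With probability at least $1-n^2e^{-3L}=1-1/n$, none of those with variance below $\beta^2/(6L)$ exceeds $\beta$. To the others we apply Lemma A.3 and obtain

$$\mathbb P\big(\operatorname{osc}_JY>(2-2\delta)\beta\big)\le n^{63\delta}\,\mathbb P\big(\operatorname{osc}_JY>(2+\delta)\beta\big)+n^{-1}.$$

Using (14) once more, we get

$$\sum_J\mathbb P\big(\operatorname{osc}_JV^0>(2-\delta)\beta\big)\le M\big(n^{-c_0/2}+n^{-1}+n^{-c_0}\big)\le M/4.$$

So at least $M/2$ windows are $\delta$-flat. Finally, $M/2\ge k'$ because $\rho/n\to0$. □

**Theorem 4.5** *Let $m+1\le k\le N/3$. For all $\alpha\ge0$ and $\beta>0$,*

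$$R(\alpha,\beta)\gtrsim\sigma^2k\cdot\begin{cases}(n^\gamma L^\kappa)^{1/(1+\gamma)},&\theta\notin\{\mu/2,\mu\},\\L^2,&\theta=\mu/2,\\(n^\gamma L^\kappa)^{1/(1+\gamma)}L^{-2},&\theta=\mu.\end{cases}$$

**Proof.** Lemma 4.1 with $w=2$ and Lemma 4.2 together give $R\gtrsim k$. So we may assume that $n$ is large.

i) Let $\theta<\mu/2$. Since $s_r\ge s_1r^{\gamma/2}$, we have $v_\ell^2\gtrsim s_1^2\ell^\gamma$. If $\beta\le v_\ell$, Lemma 4.1 gives $R\gtrsim N/\ell$. Otherwise Lemma 4.2 gives $R\gtrsim k\ell^\gamma$. By (10), both are the asserted bound.

ii) Let $\theta=\mu/2$ and $w\asymp\sqrt n$. Since $s_r\ge s_1$, we have $v_w^2\gtrsim s_1^2L$. If $\beta\le\varepsilon s_1L$ with a small constant $\varepsilon$, Lemma 4.1 gives $R\gtrsim kn^{1/4}\gtrsim kL^2$. Otherwise Lemma 4.2 gives $R\gtrsim kL^2$.

iii) Let $\theta>\mu/2$. By (10) we may assume $R\le\varepsilon N/\ell$, so Lemma 4.4 applies. Its $\rho$ satisfies $\rho^{2\min\{\theta,\mu\}}\asymp\ell^\mu L^{-1/2}$. For $\theta\ne\mu$, (13) yields

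$$\mathcal E\lesssim\rho^{2\mu}\big(1+h^{2\theta}\rho^{-2\min\{\theta,\mu\}}\big)\lesssim\rho^{2\mu}\beta\ell^{-\mu}.$$

Lemma 4.3 now gives $R\gtrsim k(\ell/\rho)^{2\mu}\asymp k\ell^\gamma L^\kappa$. For $\theta=\mu$ the integral in $\mathcal E$ contributes an additional factor $\lesssim L$, which costs $L^2$. □

Theorems 3.3 and 4.5 prove (2) and (3).

## A Appendix

**Lemma A.1** *Let $\chi:\mathbb R\to[0,1]$ be $2N$-periodic with $|\chi^{(i)}|\lesssim r^{-i}$ for $i\le m+2$. For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $N,\alpha,r$, such that*

$$\big|\|\chi x\|_Q^2-\langle\chi^2x,Qx\rangle\big|\le\varepsilon\|x\|_Q^2+C_\varepsilon q_r\|x\|^2\qquad(x\in\mathbb R^{\mathbb T}).$$

**Proof.** Let $G:=Q^{1/2}$ and $\zeta\in\{\chi,\chi^2\}$. For $l\ge1$, let $\Pi_l$ project onto the frequencies with $l-1\le r|\omega|<l$. By Jackson's theorem, $\zeta$ is uniformly within $C\tau^{-m-2}$ of a trigonometric polynomial with frequencies at most $\tau/r$. With $d:=1+|l-l'|$ this gives $\|\Pi_{l'}\zeta\Pi_l\|\lesssim d^{-m-2}$.

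Let $p:=\sqrt q$ on $[0,\pi]$, continued as a constant to the right, and put $p_l:=p(l/r)$. The function $p$ is nondecreasing and $p(\omega)/\omega^m$ is nonincreasing. Therefore $|p-p_l|\lesssim p_ld^m/l$ on the blocks $l$ and $l'$. Subtracting $p_l$ from $G$ does not change a commutator, so

$$\|\Pi_{l'}(G\zeta-\zeta G)\Pi_l\|\lesssim d^{-2}p_l/l.$$

By Young's inequality, for every integer $l_0\ge2$,

$$\|G\zeta x-\zeta Gx\|^2\lesssim\sum_l(p_l/l)^2\|\Pi_lx\|^2\lesssim l_0^{-2}\|Gx\|^2+l_0^{2m}q_r\|x\|^2.$$

Let $\Delta$ be the larger of the norms $\|G\zeta x-\zeta Gx\|$ for the two choices of $\zeta$. Since $\|\chi Gx\|^2=\langle\chi^2Gx,Gx\rangle$, the quantity to be estimated is at most $3\Delta\|Gx\|+\Delta^2$. A large $l_0$ gives the assertion. □

For $m=1$ a maximum principle saves one logarithm.

**Lemma A.2** *For $m=1$, $\theta=1/4$ and $\alpha=h^2\ge1$, the hypotheses of Theorem 2.1 imply $\|TW\|^2\lesssim\|c\|_1+\#\Xi/h$.*

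**Proof.** With $z:=(1+t)/\alpha$ we have

$$q=\frac{\sin(\pi/4)}{\pi\alpha}\int_0^\infty\Big(1-\frac z{z+\lambda^2}\Big)t^{-1/4}\,dt.$$

The symbol $z/(z+\lambda^2)$ has the kernel $\tanh(\xi/2)e^{-\xi|d|}$, where $\xi>0$ and $2\cosh\xi=2+z$. Hence

$$(Qx)_j=\sum_{d\ne0}p_d(x_j-x_{j+d})$$

with exponentially decaying $p_d=p_{-d}\ge0$. The range $\alpha/d^2\le t\le2\alpha/d^2$ shows that $p_d\gtrsim h^{-1/2}|d|^{-5/2}$ for $1\le|d|\le h$.

On $\mathbb Z$, the function

$$\mathcal G(j):=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\omega}{q(\omega)}\,d\omega\asymp|j|+(h|j|)^{1/2}$$

satisfies $Q\mathcal G=-e_0$. Regard $\Xi$ as a periodic set and put $G_j:=\min\{h,\min_{i\in\Xi}\mathcal G(j-i)\}$. At each point, one of the functions in this minimum touches $G$ from above. Since $p_d\ge0$, it follows that $QG\ge-1_\Xi$. As $G=0$ on $\Xi$, we obtain

$$\sum_{j\in\mathbb T}\sum_{d\ne0}G_jp_d(W_j-W_{j+d})^2=2\langle GW,QW\rangle-\langle QG,W^2\rangle\le2h\|c\|_1+\#\Xi. \tag{15}$$

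Since $hq/a\asymp\min\{h\omega^2,|\omega|\}$, a comparison of symbols gives

$$h\|TW\|^2\lesssim\sum_{j\in\mathbb T}\sum_{1\le d\le h}d^{-2}(W_j-W_{j+d})^2.$$

If $j$ or $j+d$ has distance at least $d/4$ from $\Xi$, then $(G_j+G_{j+d})p_d\gtrsim d^{-2}$. These pairs are controlled by (15).

Consider one of the remaining pairs with $r\le d<2r$. Then $[j-3r,j+3r]$ contains two points of $\Xi$ whose distance lies between $r/2$ and $3r$. So gaps of $\Xi$ of length at most $3r$ cover at least length $r/2$ of this interval. If $U_r$ is the total length of such gaps in one period, there are $\lesssim U_r$ possible values of $j$. The remaining pairs therefore contribute $\lesssim\sum_rU_r/r$. Each gap adds $\lesssim1$ to this sum, and there are $\#\Xi$ gaps. □

The last lemma uses the half-cylinder argument of Nazarov [6].

**Lemma A.3** *Let $F$ be the maximum of finitely many centered, jointly Gaussian variables with variances at least $s^2>0$. For $0<t_1<t_2$,*

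$$\mathbb P(F>t_1)\le\mathbb P(F>t_2)\exp\big((t_2-t_1)(s+t_2)/s^2\big).$$

**Proof.** Write $F=\max_i\langle x_i,\xi\rangle$ with a standard Gaussian vector $\xi$ and distinct $x_i$, $\|x_i\|\ge s$. For $t>0$, let $\Sigma_i$ be the face $\langle x_i,\cdot\rangle=t$ of the polyhedron $\{F\le t\}$, and let $\pi_i$ be its Gaussian surface measure. The density of $F$ at $t$ is $\sum_i\pi_i/\|x_i\|$.

The half-cylinders $\Sigma_i+(0,\infty)x_i$ lie in $\{F>t\}$. They are disjoint because nearest points in a convex set are unique. The Gaussian measure of the $i$-th one is

$$\pi_i\int_0^\infty e^{-yt/\|x_i\|-y^2/2}\,dy\ge\frac{\pi_i}{1+t/s},$$

by the standard lower bound for Mills' ratio. Thus $-\frac d{dt}\log\mathbb P(F>t)\le(s+t)/s^2$, and integration over $[t_1,t_2]$ gives the assertion. □
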